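# Clients That Upload When Hurt Learn to Take Turns: A Sharp Threshold for Unbiased Utility-Driven Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In utility-driven federated learning (FL), a client uploads when its own loss has gone up. Such self-selection seems certain to bias the model. We show that it need not, and determine when it does. Call a client's *stake* the first-order decrease in its loss that its own upload would produce. Suppose a client uploads if its loss rose by more than $c$ stakes, stays silent if it fell by more than $c$ stakes, and randomizes near a tie with a private, possibly skewed coin. We prove that a server that simply adds up the uploads is guaranteed to approach stationarity of the *unweighted* objective if and only if $c\le 1/2$. For $c<1/2$, the clients fall into alternate rounds without coordination, and the mean squared gradient after $T$ rounds is $O(T^{-2/3})$. This exponent is tight, and it beats the $T^{-1/2}$ of independent uniform sampling. The rate holds for smooth nonnegative losses with no bound on heterogeneity or on the length of a client's silence. The analysis also covers local epochs, server momentum and distribution drift.

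## 1 Introduction

Federated learning trains one model from the updates of many clients (McMahan et al., 2017). Usually the server, or chance, decides who contributes. Anonymous (2027) proposes *utility-driven* participation, in which a client becomes inclined to rejoin once its loss has increased by more than a tolerance.

However, this rule closes a feedback loop. One hospital's update raises the loss of a second, whose reply raises the loss of the first, while a third benefits from both and never speaks. The analysis of Anonymous (2027) does not use the trigger. It absorbs participation into a bounded error term, and with nonzero staleness its rate theorem requires more clients than rounds. *Two questions remain. Which objective is optimized when clients really follow the trigger? How does the answer depend on their tolerance?*

We show that the loop corrects itself. The system has an energy that decreases in expectation, up to small curvature terms, whenever clients fail to alternate between uploading and staying silent. Most pairs of consecutive rounds therefore add up to nearly a full gradient step.

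**Contributions:**

- We prove convergence at rate $O(T^{-2/3})$, with no error floor, for loss-triggered participation and a server that keeps no per-client state (Thm. 1).
- We prove that half a stake is the exact threshold for unbiasedness (Thms. 2 and 3). Convergence also survives any staleness that is common to all clients.
- We show that the rate is tight in $T$ and that free riding can slow descent by a factor of the number of clients (Prop. 1). Zero tolerance, pool averaging and unequal staleness can each destroy convergence (Prop. 2).

## 2 Related Work

We group earlier results by what determines participation.

**Exogenous participation.** Worst-case arrivals force an error floor (Yang et al., 2022). The floor disappears if participation is assumed to be balanced or cyclic (Wang & Ji, 2022; Cho et al., 2023). It can also be removed by changing the algorithm, through gradient tracking (Ying et al., 2025) or compensation for missed rounds (Xiang et al., 2026). In these convergence results, the participation law does not react to the model.

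**Endogenous participation.** Cho et al. (2022) analyze the selection of high-loss clients and obtain a non-vanishing bias term. Yashwanth et al. (2026) study clients that join when their utility clears a threshold, and prove convergence to a neighborhood under bounded staleness. Aljundi et al. (2019) use an increase in loss to select replay examples in continual learning. Lazy aggregation (Chen et al., 2018) attains the faster rate of gradient descent, but it triggers on changes in the gradient and reuses the old gradients of silent clients.

**Sources of the technique.** With gradients frozen, our dynamics form a symmetric threshold network. Deterministic networks of this kind have eventual period at most two (Goles & Olivos, 1980), and our energy is modeled on theirs (Goles-Chacc et al., 1985). Period two does not imply unbiasedness, as Prop. 2(a) shows. The exponent $2/3$, and the device of bounding gradients by losses, are familiar from shuffled gradient methods (Mishchenko et al., 2020). Choosing signs with probabilities linear in an inner product appears in the self-balancing walk of Alweiss et al. (2021).

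In summary, earlier guarantees assume balance, engineer it, or retain a floor. To our knowledge, ours is the first to derive balance from the clients' reactions to their own losses.

## 3 Utility-Driven Participation

**Notations:** There are $K$ clients, and $\operatorname{avg}$ denotes $\frac1K\sum_{i=1}^K$. In round $t\ge0$ the model is $\theta^t\in\mathbb R^d$ and client $i$ has loss $f_i^t$, taken from a fixed sequence. Write $f^t=\operatorname{avg}f_i^t$ and $g_i^t=\nabla f_i^t(\theta^t)$. The step size is $\eta>0$.

**Assumption 1.** Every $f_i^t$ is nonnegative and has an $L$-Lipschitz gradient.

We measure drift by $\nu_t=\operatorname{avg}\sup_\theta|f_i^t(\theta)-f_i^{t-1}(\theta)|$, with $\nu_0=0$, and put
$$B=f^0(\theta^0)+3\sum_{t=1}^T\nu_t .$$
The losses are *static* if every $\nu_t$ is zero. We then drop their superscript.

**Assumption 2.** Local training produces a direction $h_i^t$ with $\|h_i^t-g_i^t\|\le2\eta L\sqrt{2Lf_i^t(\theta^t)}$.

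This covers exact gradients. It also covers any number of full local epochs, in any batch order, with total step size $\eta$ (Section A.1).

**Harm and stake.** Define
$$\delta_i^t=f_i^t(\theta^t)-f_i^{t-1}(\theta^{t-1}),\qquad a_i^t=\frac\eta K\|h_i^t\|^2,$$
with $\delta_i^0=0$. The *harm* $\delta_i^t$ is the change in loss that the client experiences. When the model is frozen, it is the quantity in the trigger of Anonymous (2027). The *stake* $a_i^t$ is the client's first-order gain from its own upload.

**Responses.** Let $s_i^t\in\{0,1\}$ indicate an upload. Let $\mathbb E_t$ denote expectation given the whole history before the decisions of round $t$, including all $h_i^t$. Given this history, the $s_i^t$ are independent with means $p_i^t$.

**Definition.** Let $0<\lambda\le c$. The clients follow a *$(c,\lambda)$-response* if, for all $i$ and $t$,
$$p>0\ \Rightarrow\ \delta\ge\big(\lambda p-c(1-p)\big)a,\qquad p<1\ \Rightarrow\ \delta\le\big(cp-\lambda(1-p)\big)a. \tag{Trigger}$$

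For $a>0$, put $z=\delta/a$. The condition says that $p$ lies between the ramps $\frac{z+\lambda}{c+\lambda}$ and $\frac{z+c}{c+\lambda}$, each clipped to $[0,1]$. Thus a client uploads if $z\ge c$, is silent if $z\le-c$, and randomizes if $|z|<\lambda$. Between the ramps, $p$ may depend on the client and the history in any way. Increasing $c$ or decreasing $\lambda$ weakens the condition.

For example, let each client pick a private tolerance $\varepsilon_i\in[\frac1{20},\frac1{10}]$. It uploads if $z>\varepsilon_i$, is silent if $z<-\varepsilon_i$, and otherwise uploads with any probability in $[\frac13,\frac23]$. This is a $(\frac25,\frac1{20})$-response.

## 4 The Algorithm

In each round, every client reads $\theta^t$, computes $\delta_i^t$ and $h_i^t$, and uploads $h_i^t$ with probability $p_i^t$. With momentum $\alpha\in[0,1)$ and $\theta^{-1}=\theta^0$, the server sets
$$\theta^{t+1}=\theta^t-\eta u^t+\alpha(\theta^t-\theta^{t-1}),\qquad u^t=\operatorname{avg}s_i^th_i^t. \tag{Server}$$

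This has the heavy-ball form of the server step of Anonymous (2027), but it divides by $K$ rather than by the number of uploads. The server needs only the sum of the uploads.

### 4.1 Analysis

We ask (i) how fast the process converges, (ii) whether it tolerates staleness, and (iii) how large the tolerance may be.

**Theorem 1 (Convergence and turn-taking).** *Let Assumptions 1 and 2 hold, and let the clients follow a $(c,\lambda)$-response with $c+\lambda\le(1-\alpha)/2$. If $\eta L\le\frac14\min\{\lambda,(\lambda/T)^{1/3}\}$, then*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f^t(\theta^t)\|^2\le\frac{570\,KB}{\lambda\eta T}.\tag{1}$$
*Moreover, with $s_i^{-1}=0$,*
$$\frac1T\sum_{t<T}\mathbb E\operatorname{avg}\mathbf 1[s_i^t=s_i^{t-1}]\,\|h_i^t\|^2\le\frac{6KB}{\lambda\eta T}.\tag{2}$$
*For $T\ge\lambda^{-2}$ and the largest permitted $\eta$, both bounds are $O(KLB\lambda^{-4/3}T^{-2/3})$.*

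Since $\lambda$ may be decreased, the theorem covers every $c<(1-\alpha)/2$. Both bounds vanish whenever the total drift is $o(T^{2/3})$. By (2), a client whose update stays bounded away from zero then alternates in all but a vanishing expected fraction of rounds. Nothing in (Trigger) tells it to do so.

**Effect of staleness.** Suppose every upload takes $\tau\ge0$ rounds to arrive, so that $\theta^{t+1}=\theta^t-\eta u^{t-\tau}$, with $u^k=0$ for $k<0$. The next result also includes the endpoint $c=1/2$.

**Theorem 2 (Common staleness).** *Let Assumptions 1 and 2 hold with static losses, and let the clients follow a $(c,\lambda)$-response with $c\le1/2$. If $T\ge\tau+1$ and $\eta L=1/(16\sqrt{(\tau+1)T})$, then*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\theta^t)\|^2\le\frac{112\,KLB}{\lambda}\sqrt{\frac{\tau+1}{T}}.$$

**Effect of the tolerance.** Beyond half a stake, small step sizes do not help.

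**Theorem 3 (Sharpness).** *For every $c>1/2$ there are $\lambda,\eta_0,b>0$, static strongly convex quadratic losses, an initial model and a $(c,\lambda)$-response with the following property. With exact gradients and $\alpha=\tau=0$,*
$$\mathbb E\|\nabla f(\theta^t)\|^2\ge b\qquad\text{for all }t\ge0\text{ and all }\eta\le\eta_0.$$
*Each client's upload probability is a fixed nondecreasing function of $z$.*

Without momentum, convergence for all $(c,\lambda)$-responses under suitable steps $\eta(T)\to0$ therefore holds **if and only if $c\le1/2$**.

**Why one half.** A client that follows the sign of its harm can only lower the energy. An undecided client can raise it, by at most $c\,p(1-p)a$ in expectation. Its coin also adds variance to the model's two-round displacement, and this lowers the energy by $\frac12p(1-p)a$. The second effect compensates for the first when $c\le1/2$, however skewed the coin is.

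All proofs are in the Appendix.

## 5 Ablation Study

We test the rate and the design choices on explicit instances. All use static convex losses, exact gradients, $L=1$ and $\alpha=0$.

**Proposition 1 (Rate).** *Let $K\ge3$, $T\ge K$, $\eta\le1/2$ and $\tau=0$.*

*(a) There is an instance with $B\le2$ on which every $(c,\lambda)$-response with $c\le1/2$ gives, with probability at least $\lambda$,*
$$\frac1T\sum_{t<T}\|\nabla f(\theta^t)\|^2\ge\frac18\min\Big\{1,\frac K{\eta T}\Big\}+\frac{\eta^2}{3K^3}.$$

*(b) For $K=3$, there is an instance with $B\le2$ on which uniform sampling, $p_i^t\equiv1/2$, gives $\frac1T\sum_{t<T}\mathbb E\|\nabla f(\theta^t)\|^2=\Omega(T^{-1/2})$.*

For fixed $\lambda$, part (a) shows that the dependence $K/(\eta T)$ in (1) is tight. For fixed $K$ and $\lambda$, no step size in this range improves the exponent $2/3$. The factor $K$ comes from free riding: two rivals answer each other while everyone else benefits just enough to stay silent. Part (b) shows that self-selection is nevertheless asymptotically faster, in the worst case, than uniform sampling.

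**Proposition 2 (Components).** *In each variant below, there is a quadratic instance with the following property. For all sufficiently small $\eta$, with probability bounded below independently of $\eta$, we have $\|\nabla f(\theta^t)\|\ge1/12$ for every $t$.*

*(a) **Zero tolerance.** Clients upload if $\delta>0$, are silent if $\delta<0$, and toss a fair coin if $\delta=0$.*

*(b) **Pool averaging.** The server divides by the number of uploads instead of $K$.*

*(c) **Unequal staleness.** Some clients have delay $0$ and the others have delay $1$.*

*Parts (b) and (c) hold for every $(c,\lambda)$-response with $c\le1/2$.*

## 6 Conclusion

Clients that upload when hurt optimize the unweighted objective, provided they randomize near ties and their tolerance is at most half their stake. Strictly below that threshold, they reach the $T^{-2/3}$ rate of a cyclic schedule with no scheduler.

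The guarantee requires every client to read each model and compute its update, and it does not cover persistent sampling noise in losses or gradients. Prop. 2(c) shows that it does not extend to fully independent clocks. With momentum we prove only the sufficient condition $c<(1-\alpha)/2$, and the exact threshold for $\alpha>0$ remains open.

## Appendix: Mathematical Analysis

### A.1 Preliminaries

A nonnegative function $\varphi$ with $L$-Lipschitz gradient satisfies $\|\nabla\varphi\|^2\le2L\varphi$. Put $\gamma_t=\sqrt{2Lf^t(\theta^t)}$. For $\eta L\le1/2$, Assumption 2 and Jensen's inequality give
$$\operatorname{avg}\|h_i^t-g_i^t\|\le2\eta L\gamma_t,\qquad\|u^t\|\le2\gamma_t.\tag{A1}$$
In particular, each iterate is a bounded random variable. At negative times, we set $s,h,u,\gamma$ to zero, and the model and losses to their initial values.

**Local epochs satisfy Assumption 2.** Let $f_i^t=\frac1N\sum_{k<N}\ell_k$, where the batch losses $\ell_k$ are nonnegative, $L$-smooth and listed with repetition over the epochs. Run $x_{k+1}=x_k-\frac\eta N\nabla\ell_k(x_k)$ from $x_0=\theta^t$, and put $h_i^t=(x_0-x_N)/\eta$. Let $G=\sqrt{2Lf_i^t(\theta^t)}$ and $R=\max_k\|x_k-x_0\|$. Then $R\le\eta(G+LR)$, so $R\le2\eta G$ when $\eta L\le1/2$. Hence $\|h_i^t-g_i^t\|\le LR\le2\eta LG$.

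**Lemma 1 (Trigger inequality).** *Fix $t\ge0$ and $n\ge1$. Put*
$$r_i=s_i^t+s_i^{t-n}-1,\qquad m_i=\mathbb E_tr_i,\qquad S=\operatorname{avg}p_i^t(1-p_i^t)a_i^t.$$
*Let $w$ be any vector such that $w-u^t$ is determined by the history. Then*
$$\eta\,\mathbb E_t\|w\|^2=\eta\|\mathbb E_tw\|^2+S,\qquad \mathbb E_t\operatorname{avg}r_i^2a_i^t=\operatorname{avg}m_i^2a_i^t+S,$$
$$\mathbb E_t\operatorname{avg}r_i\delta_i^t\ge\lambda\operatorname{avg}m_i^2a_i^t-cS.$$

*Proof.* By independence, the conditional variance of $u^t$ is $K^{-2}\sum_ip_i^t(1-p_i^t)\|h_i^t\|^2=S/\eta$. Also $\mathbb E_tr_i^2=m_i^2+p_i^t(1-p_i^t)$. This proves the two identities.

If $s_i^{t-n}=1$, then $m_i=p$, and we multiply the first inequality of (Trigger) by $p$. Otherwise $m_i=p-1$, and we multiply the second by $p-1$. Both cases give $m_i\delta\ge(\lambda m_i^2-cp(1-p))a$, which also holds trivially when $m_i=0$. ∎

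### A.2 First Difference of the Energy

In Sections A.2–A.4, we work under the hypotheses of Thm. 1. Define
$$v^t=\frac{\theta^t-\theta^{t+1}}\eta=u^t+\alpha v^{t-1},\qquad w^t=v^t+v^{t-1},\qquad r_i^t=s_i^t+s_i^{t-1}-1,$$
with $v^{-1}=w^{-1}=0$. Since $(1+\alpha)v^{t-1}=w^t-u^t$ and $(1+\alpha)v^t=u^t+\alpha w^t$,
$$\max\{\|v^t\|,\|v^{t-1}\|\}\le2\gamma_t+\|w^t\|.\tag{A2}$$
The energy is $\Phi_t=P_t+\frac{(1+\alpha)\eta}2\|v^{t-1}\|^2$, where
$$P_t=\operatorname{avg}\big[s_i^{t-1}f_i^t(\theta^t)+(1-s_i^{t-1})f_i^{t-1}(\theta^{t-1})\big].$$
It is nonnegative, and $\Phi_0=f^0(\theta^0)$.

**Lemma 2.** *On every sample path, $f^t(\theta^t)\le2\Phi_t+\nu_t$ and*
$$\Phi_{t+1}-\Phi_t\le-\frac{(1-\alpha-\lambda)\eta}2\|w^t\|^2-\operatorname{avg}r_i^t\delta_i^t+\frac{32(\eta L)^3}\lambda f^t(\theta^t)+\nu_t+\nu_{t+1}.$$

*Proof.* For nonnegative $L$-smooth $\varphi$, Young's inequality gives
$$\varphi(y)\le\varphi(x)+\frac{\|\nabla\varphi(x)\|^2}{2L}+L\|y-x\|^2\le2\varphi(x)+L\|y-x\|^2.$$
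Apply this to $f_i^{t-1}$ for the clients with $s_i^{t-1}=0$. We obtain
$$f^t(\theta^t)\le2P_t+L\eta^2\|v^{t-1}\|^2+\nu_t\le2\Phi_t+\nu_t.$$

Next, $P_t=f^{t-1}(\theta^{t-1})+\operatorname{avg}s_i^{t-1}\delta_i^t$ and $1-s_i^{t-1}=s_i^t-r_i^t$. Therefore
$$P_{t+1}-P_t=\operatorname{avg}s_i^t(\delta_i^t+\delta_i^{t+1})-\operatorname{avg}r_i^t\delta_i^t.\tag{A3}$$
With $F=\operatorname{avg}s_i^tf_i^t$, the first term on the right is at most $F(\theta^{t+1})-F(\theta^{t-1})+\nu_t+\nu_{t+1}$.

By (A2), every point $x$ of the segment $[\theta^{t-1},\theta^{t+1}]$ is within $\eta(2\gamma_t+\|w^t\|)$ of $\theta^t$. With (A1), this gives $\|\nabla F(x)-u^t\|\le\eta L(4\gamma_t+\|w^t\|)$. Since $\theta^{t+1}-\theta^{t-1}=-\eta w^t$,
$$\begin{aligned}F(\theta^{t+1})-F(\theta^{t-1})+\eta\langle u^t,w^t\rangle&\le\eta^2L\big(4\gamma_t\|w^t\|+\|w^t\|^2\big)\\&\le\frac{\lambda\eta}2\|w^t\|^2+\frac{16\eta^3L^2\gamma_t^2}\lambda.\end{aligned}$$
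The last step uses Young's inequality and $\eta L\le\lambda/4$. Finally, $u^t=v^t-\alpha v^{t-1}$ gives
$$\langle u^t,w^t\rangle=\frac{1-\alpha}2\|w^t\|^2+\frac{1+\alpha}2\big(\|v^t\|^2-\|v^{t-1}\|^2\big).$$
Substituting into (A3) proves the claim. ∎

### A.3 Recovering the Full Gradient

Put $R_t^2=\operatorname{avg}(r_i^t)^2\|h_i^t\|^2$. This is the quantity in (2).

**Lemma 3.** *On every sample path,*
$$\|\nabla f^t(\theta^t)\|^2\le30\Big(\|w^t\|^2+\|w^{t-1}\|^2+R_t^2+\eta^2L^2(\gamma_t^2+\gamma_{t-1}^2)+L\nu_t\Big).$$

*Proof.* We have the identity
$$\nabla f^t(\theta^t)=u^t+u^{t-1}-\operatorname{avg}r_i^th_i^t+\operatorname{avg}\big[(1-s_i^{t-1})(g_i^t-h_i^t)+s_i^{t-1}(g_i^t-h_i^{t-1})\big].$$
Here $u^t+u^{t-1}=w^t-\alpha w^{t-1}$ and $\|\operatorname{avg}r_i^th_i^t\|\le R_t$.

The function $\varphi_i=f_i^t-f_i^{t-1}$ is $2L$-smooth, and both functions $\sup|\varphi_i|\pm\varphi_i$ are nonnegative. Hence $\|\nabla\varphi_i\|^2\le4L\sup|\varphi_i|$. The last average in the identity therefore has norm at most
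$$2\eta L\gamma_t+2\eta L\gamma_{t-1}+\eta L\|v^{t-1}\|+2\sqrt{L\nu_t}.$$
Using (A2),
$$\|\nabla f^t(\theta^t)\|\le2\|w^t\|+\|w^{t-1}\|+R_t+4\eta L\gamma_t+2\eta L\gamma_{t-1}+2\sqrt{L\nu_t}.$$
The squares of the six numerical coefficients sum to $30$, so Cauchy–Schwarz finishes the proof. ∎

### A.4 Convergence Rate: Proof of Theorem 1

Let $m_i^t=\mathbb E_tr_i^t$ and $D_t=\eta\,\mathbb E_t\|w^t\|^2+\operatorname{avg}(m_i^t)^2a_i^t$. Lemma 1 with $n=1$ gives $S\le\eta\,\mathbb E_t\|w^t\|^2$, and so
$$\mathbb E_t\|w^t\|^2\le D_t/\eta,\qquad\mathbb E_tR_t^2\le KD_t/\eta.\tag{A4}$$
Since $(1-\alpha-\lambda)/2\ge c+\lambda/2$, the same lemma gives
$$\mathbb E_t\Big[\frac{(1-\alpha-\lambda)\eta}2\|w^t\|^2+\operatorname{avg}r_i^t\delta_i^t\Big]\ge\frac\lambda2D_t.$$
The step size satisfies $64(\eta L)^3/\lambda\le1/T$. By both parts of Lemma 2,
$$\mathbb E\Phi_{t+1}+\frac\lambda2\mathbb ED_t\le\Big(1+\frac1T\Big)\mathbb E\Phi_t+\frac32\nu_t+\nu_{t+1}.$$
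Iterating and using $(1+1/T)^T\le3$ yields
$$\mathbb E\Phi_t+\frac\lambda2\sum_{k<t}\mathbb ED_k\le3B\qquad(t\le T).$$
Thus $\sum_{t<T}\mathbb ED_t\le6B/\lambda$, and (A4) proves (2).

We also have $\mathbb Ef^t(\theta^t)\le7B$, so $\mathbb E\gamma_t^2\le14LB$. Summing Lemma 3 gives
$$\sum_{t<T}\mathbb E\|\nabla f^t(\theta^t)\|^2\le30\Big(\frac{6(K+2)B}{\lambda\eta}+28\eta^2L^3TB+\frac{LB}3\Big).$$
Because $\eta^2L^3T\le\lambda/(64\eta)$ and $L\le\lambda/(4\eta)$, the last two terms in the bracket total at most $B/(\lambda\eta)$. Since $30(6K+13)\le570K$, this proves (1). ∎

### A.5 Common Staleness: Proof of Theorem 2

Put $n=\tau+1$, so that $\theta^t-\theta^{t-1}=-\eta u^{t-n}$. Redefine
$$w^t=u^t+u^{t-n},\qquad r_i^t=s_i^t+s_i^{t-n}-1,\qquad m_i^t=\mathbb E_tr_i^t.$$
Let $M=\max_{t<T}\mathbb Ef(\theta^t)<\infty$ and $\Gamma^2=2LM$. Write $\|X\|_*=(\mathbb E\|X\|^2)^{1/2}$.

For $t<T$, (A1) gives $\|u^t\|_*\le2\Gamma$ and $\|\theta^t-\theta^{t-n}\|_*\le2n\eta\Gamma$. Hence
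$$\zeta^t:=\operatorname{avg}(s_i^t+s_i^{t-n})g_i^t-w^t\quad\text{satisfies}\quad\|\zeta^t\|_*\le6n\eta L\Gamma.$$

Smoothness gives $\delta_i^t\le-\eta\langle g_i^t,u^{t-n}\rangle+\frac12L\eta^2\|u^{t-n}\|^2$. Multiply by $s_i^t+s_i^{t-n}=1+r_i^t\in[0,2]$ and average:
$$f(\theta^t)-f(\theta^{t-1})+\operatorname{avg}r_i^t\delta_i^t\le-\eta\langle w^t,u^{t-n}\rangle+\eta\|\zeta^t\|\|u^{t-n}\|+L\eta^2\|u^{t-n}\|^2.$$
The last two terms have total expectation at most $16nL\eta^2\Gamma^2=32n\eta^2L^2M$. Moreover,
$$2\langle w^t,u^{t-n}\rangle=\|w^t\|^2+\|u^{t-n}\|^2-\|u^t\|^2.$$
Since $c\le1/2$, Lemma 1 gives
$$\mathbb E_t\Big[\frac\eta2\|w^t\|^2+\operatorname{avg}r_i^t\delta_i^t\Big]\ge Q_t:=\frac\eta2\|\mathbb E_tw^t\|^2+\lambda\operatorname{avg}(m_i^t)^2a_i^t.$$

Sum over $0\le t\le k$, where $k<T$. At most $n$ terms $\frac\eta2\|u^t\|^2$ survive the telescoping, so
$$\mathbb Ef(\theta^k)+\sum_{t\le k}\mathbb EQ_t\le B+(4n\eta L+32n\eta^2L^2T)M\le B+\frac M2.$$
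It follows that $M\le2B$ and $\sum_{t<T}\mathbb EQ_t\le2B$.

Now write
$$\nabla f(\theta^t)=w^t-\operatorname{avg}r_i^th_i^t+\tilde\zeta^t,\qquad \tilde\zeta^t=\zeta^t+\operatorname{avg}r_i^t(h_i^t-g_i^t),$$
where $\|\tilde\zeta^t\|_*\le8n\eta L\Gamma$. The left side is determined by the history, so we may apply $\mathbb E_t$ before taking norms. As $K/\lambda\ge2$,
$$\mathbb E\|\nabla f(\theta^t)\|^2\le3\Big(\frac{K\,\mathbb EQ_t}{\lambda\eta}+256n^2\eta^2L^3B\Big).$$
The sum over $t<T$ is at most $3\big(\frac{2KB}{\lambda\eta}+\frac B{16\eta}\big)\le\frac{7KB}{\lambda\eta}$. Dividing by $T$ and substituting $\eta$ proves the theorem. ∎

### A.6 Sharpness: Proof of Theorem 3

**The responses.** We may assume $c\le1$. Put $q=(c-\frac12)/4$ and $\lambda=q/4$.

- Client 1 uploads with probability $q$ when $z\in[-\frac12-q,\lambda]$.
- Every other client uploads with probability $\frac12$ when $z\in[-\lambda,\lambda]$.
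- Each client is silent below its interval and uploads above it.

This is a $(c,\lambda)$-response, because
$$\lambda q-c(1-q)\le-\tfrac12-q,\qquad\lambda\le cq-\lambda(1-q),\qquad\lambda\le(c-\lambda)/2.$$

**The instance.** Let $K\ge3$ be odd, and let $f_i(\theta)=\frac12\|\theta-e_i\|^2$ on $\mathbb R^K$, where $e_i$ is the $i$-th basis vector. Put $y=K\theta$ and $\rho_t=\operatorname{avg}s_i^t$. Then
$$u^t=(\rho_ty^t-s^t)/K,\qquad y_i^{t+1}=(1-\eta\rho_t)y_i^t+\eta s_i^t,\qquad\partial_1f=(y_1-1)/K.$$
Let $\pi=1/(2-q)$. Start from $y_1^0=2\pi$ and $y_i^0=1$ for $i\ge2$. Put $\xi=\eta+1/K$. All $O(\cdot)$ constants below are absolute. We fix $K$ and $\eta_0$ so that $\xi/q^2$ is sufficiently small for all $\eta\le\eta_0$.

Let $A$ be the event that exactly half of the clients $2,\dots,K$ upload in round $0$. Its probability is positive and independent of $\eta$.

**Claim.** On $A$, the clients $i\ge2$ alternate forever. Client 1 uploads with probability $1$ after a silent round, and with probability $q$ after an upload.

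Suppose the claim holds through round $t$. Then $|\rho_k-\frac12|=\frac1{2K}$ for $k\le t$. In particular $\rho_k\ge\frac13$, so all coordinates of $y^0,\dots,y^{t+1}$ lie in $[0,3]$. With $\kappa=1-\eta/2$, the recursion gives
$$y_i^t-1=\kappa^t(y_i^0-1)+\eta\sum_{k<t}\kappa^{t-1-k}\big(s_i^k-\tfrac12\big)+O(1/K).\tag{A5}$$
For $i\ge2$ the sum alternates in sign, so $y_i^t=1+O(\xi)$.

Client 1 is never silent twice in a row, so every sum of $s_1^k-\frac12$ over an interval is at least $-\frac12$. Abel summation in (A5) gives $y_1^t\ge1-O(\xi)$. Using $s_1^k\le1$ and $y_1^0\le2$ gives $y_1^t\le2+O(\xi)$.

Expanding the quadratic loss,
$$\frac K\eta\delta_i^{t+1}=\rho_ty_i^t-s_i^t-\operatorname{avg}_jy_j^t(\rho_ty_j^t-s_j^t)+\frac\eta2\operatorname{avg}_j(\rho_ty_j^t-s_j^t)^2.$$
The first average equals $\operatorname{avg}_j(\rho_t-s_j^t)+O(\xi)=O(\xi)$, and the last term is $O(\eta)$. Also $\frac K\eta a_i^{t+1}=\|\theta^{t+1}-e_i\|^2=1+O(1/K)$. Therefore
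$$z_i^{t+1}=\tfrac12y_i^t-s_i^t+O(\xi).$$
For $i\ge2$ this is $\frac12-s_i^t+O(\xi)$, which forces alternation. For client 1 it is at least $\frac12-O(\xi)$ after silence. After an upload it lies in $[-\frac12-O(\xi),O(\xi)]\subset[-\frac12-q,\lambda]$. This proves the claim.

**The bias.** Given $A$, the sequence $s_1^k$ is a two-state Markov chain with
$$\mathbb E[s_1^k\mid A]=\pi+(q-1)^k(q-\pi).$$
Substituting into (A5), and using $2\pi-1\ge q/2$,
$$\mathbb E[y_1^t-1\mid A]=2\pi-1+O(\xi/q)\ge q/4.$$
By Jensen's inequality, $\mathbb E\|\nabla f(\theta^t)\|^2\ge\Pr(A)\,q^2/(16K^2)$ for every $t$. ∎

### A.7 Proofs for the Ablation Study

Put $\beta=\eta/K$. We use two facts repeatedly.

- Under a $(c,\lambda)$-response with $c\le1/2$, a client with positive stake takes each action in round $0$ with probability at least $\lambda/(c+\lambda)\ge\lambda$.
- If $y^0=0$ and $y^{t+1}=(1-\omega)y^t\pm\omega Y$, with alternating signs, $Y>0$ and $\omega\in(0,1]$, then $|y^t|\le\omega Y$.

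**Proof of Proposition 1(a).** Put $b=\sqrt{\min\{1,K/(\eta T)\}/8}$ and $X=2\eta bT/K$. Let $\psi'$ equal $-b$ on $(-\infty,X]$ and increase linearly to $0$ on $[X,X+b]$, with $\psi=0$ beyond. On $\mathbb R^2$, two rivals have losses $\psi(x)+\frac12(y\mp\sqrt K)^2$, and all other clients have loss $\psi(x)$. Start at the origin. Then $B=bX+b^2/2+1\le2$ and $\nabla f=(\psi'(x),2y/K)$.

With probability at least $\lambda$, exactly one rival uploads in round $0$. We show inductively that in rounds $1,\dots,T-1$ the rivals alternate and nobody else uploads.

While this holds, $x\le\eta b(1+T/K)\le X$ and $|y|\le\beta\sqrt K$, with $\beta\le1/6$. Each round increases $x$ by between $\beta b$ and $K\beta b$. There are three cases.

- A non-rival has $\delta\le-\beta b^2=-a$.
- The rival that uploaded from distance $D$ to its target $\pm\sqrt K$ has $\delta\le-\beta b^2-\beta(1-\beta/2)D^2$ and $a=\beta b^2+\beta(1-\beta)^2D^2$. So $\delta\le-a$.
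- The other rival has, by convexity, $\delta\ge\beta(K-y^2-Kb^2)\ge\frac{61}{72}\beta K$. Its stake is $a\le\beta(b^2+(1+\beta)^2K)\le\frac{101}{72}\beta K$. So $z>1/2$.

This closes the induction. Consequently $(\partial_xf)^2=b^2$ throughout. Also $|y^{t+1}-y^t|\ge\frac56\beta\sqrt K$, so $(y^t)^2+(y^{t+1})^2\ge\frac{25}{72}\beta^2K$. Summing over $\lfloor T/2\rfloor\ge T/3$ disjoint pairs shows that the time average of $(2y^t/K)^2$ is at least $\eta^2/(3K^3)$. ∎

**Proof of Proposition 1(b).** Use the same construction with $K=3$, $b^2=\min\{1,1/(\eta T)\}/8$ and $X=\eta bT$. Again $(\partial_xf)^2=b^2$ throughout. If $\eta T\le4$, this is already $\Omega(1)$.

Given the history, $y^{t+1}$ has mean $(1-\beta)y^t$ and variance at least $\beta^2K/2$. Hence
$$\mathbb E(y^t)^2\ge\tfrac12\beta^2K\sum_{k<t}(1-\beta)^{2k}=\Omega(\eta)\qquad\text{for }t\ge1/\eta.$$
If $\eta T>4$, this covers at least half of the rounds. The time average is then $\Omega(\eta+1/(\eta T))=\Omega(T^{-1/2})$. ∎

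**Proof of Proposition 2(a).** Take three clients with losses $f_\pm=\frac12(x^2+(y\mp1)^2)$ and $f_3=\frac12(x-1)^2$. Start at $(-\frac12,0)$ with $\eta\le1$. With probability $1/8$, only client $+$ uploads in round $0$.

While the two rivals alternate alone, $x^t=-\frac12(1-\beta)^t$ and $|y^t|\le\frac13$. The uploader's loss strictly decreases. The other rival's loss increases by at least $\beta(1-x^2-y^2)>0$. The loss of client 3 strictly decreases. The pattern therefore persists, and $\partial_xf=x-\frac13<-\frac13$ forever. ∎

**Proof of Proposition 2(b).** Take losses $\frac12(\theta-\mu_i)^2$ with $\mu=(1,1,-1)$, $\theta^0=0$ and $\eta\le1/4$. With probability at least $\lambda^3$, exactly the first two clients upload in round $0$.

While the two groups alternate, $\theta^{t+1}=(1-\eta)\theta^t\pm\eta$, so $|\theta^t|\le1/4$. An uploader has $z=-3(1-\eta/2)/(1-\eta)^2\le-3$. A silent client has $\delta\ge\frac{15}{16}\eta$ and $a\le\frac{25}{48}\eta$, so $z\ge9/5$. The pattern persists, and $|f'(\theta^t)|=|\theta^t-\frac13|\ge\frac1{12}$. ∎

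**Proof of Proposition 2(c).** Take losses $\frac12(\theta-\mu_i)^2$ with $\mu=(1,1,1,1,-1,-1)$ and $\theta^0=0$. Three of the four positive clients have delay $1$, and the remaining clients have delay $0$. With probability at least $\lambda^6$, exactly the positive clients upload in round $0$.

Consider the pattern in which the positive clients upload in rounds divisible by three, and the negative clients upload in all other rounds. It gives
$$\begin{aligned}\theta^{3k+1}&=\theta^{3k}-\beta(\theta^{3k}-1),\\ \theta^{3k+2}&=\theta^{3k+1}-3\beta(\theta^{3k}-1)-2\beta(\theta^{3k+1}+1),\\ \theta^{3k+3}&=\theta^{3k+2}-2\beta(\theta^{3k+2}+1).\end{aligned}$$
Thus $\theta^{3k+3}=(1-8\beta+O(\beta^2))\theta^{3k}+O(\beta^2)$, and $\theta^t=O(\beta)$ uniformly in $t$.

The three successive displacements are therefore $\beta,\beta,-2\beta$, up to $O(\beta^2)$. After them, the positive clients have $z=-1,-1,2$ and the negative clients have $z=1,1,-2$, up to $O(\beta)$. For small $\beta$, (Trigger) forces exactly this pattern. Hence $f'(\theta^t)=-\frac13+O(\beta)$ for all $t$. ∎
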